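# A Short Proof of the Impossibility of Full Decentralization under Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain without Sybil costs that discourages both splitting and merging of nodes must pay expected profits proportional to resource power. Kwon, Liu, Kim, Song, and Kim stated that such a system is unlikely ever to become well decentralized. Their proof is a long optimization over random walks, and it ends in an infinite series.

In this paper, we prove their theorem with one supermartingale. We keep the setting of their proof: expected profits are linear in power, realized profits are nonnegative, bounded, and reinvested, and the rich-poor gap is measured between two fixed players. We bound in closed form the probability that the richest player has at most $1+\varepsilon$ times the power of the $\delta$-th percentile player. The bound tends to 0 with the initial poor-to-rich ratio $f_\delta$. If $(1+\varepsilon)f_\delta<1$, it also decays exponentially in the initial power of the richest player. Finally, we show that the original series, with rewards measured in units of power, diverges. Our bound therefore implies the original inequality and supplies the two limits claimed for the series.

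## 1 Introduction

In proof-of-work and proof-of-stake systems, a player's influence depends on the resources that the player commits. These resources earn rewards, and the rewards buy more resources. Because players begin with very different wealth, a designer may hope to choose rewards that gradually close the gap.

Kwon et al. [1] studied this question for systems in which one player can run many nodes at no extra cost. They argued that the best such a system can do is to make expected profit linear in power. This still leaves the designer free to choose the distribution of rewards around their means. Their main theorem [1, Thm. 5.3] says that, when the rich-poor gap is wide, no such choice is likely to close it.

The only proof that we know is the one in [1]. It searches for the random walk most favorable to a poor player, splits its paths by the number of rewards won by a rich player, and optimizes each part by comparing derivatives. The resulting bound $G^\varepsilon$ is a limit of nested sums and is estimated by simulation.

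**Impossibility.** We show that there is no need to find the best walk. A slightly corrected power of the poor-to-rich ratio is a supermartingale under *every* linear incentive system with nonnegative, bounded, reinvested profits (Section 2). Stopping it gives an explicit bound $H^\varepsilon$ with both limits required by the theorem (Section 3). The complete proof, in Appendix A, uses convexity, Euler's beta integral, and optional stopping. It uses no result of [1], and it allows the reward cap to be of any size.

**Comparison with the original bound.** At the parameters for which [1] reports about $10^{-5}$, our bound is less than $1.6\times10^{-6}$. We also show that the series defining $G^\varepsilon$ diverges when rewards are measured in units of power, so it has to be replaced if the two limits are to hold (Section 4). This comparison plays no part in our proof.

## 2 System Model

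This section fixes the setting of [1, Thm. 5.3], including the conventions that appear only in its proof. Table 1 collects the notation.

**Consensus protocol.** Player $p_i$ has resource power $\alpha_i^t>0$ at time $t$. Under the linear utility below, neither delegation nor running several nodes is profitable. As in [1], each player therefore runs one node and has effective power $\alpha_i^t$. We write $EP^t_{\max}$ and $EP^t_\delta$ for the maximum and the $\delta$-th percentile of these powers, and $\mathcal P^t_\delta$ for the set of players with power at least $EP^t_\delta$. The system is *$(m,\varepsilon,\delta)$-decentralized* if it has at least $m$ players and $EP^t_{\max}/EP^t_\delta\le1+\varepsilon$.

**Incentive system.** Let $\mathcal F_t$ be the history up to time $t$, and let $R_i^t$ be the net profit of $p_i$ in the next time unit. For some positive function $F$,

$$
E[R_i^t\mid\mathcal F_t]=F\Big(\sum_j\alpha_j^t\Big)\,\alpha_i^t,\qquad 0\le R_i^t\le R_{\max},\qquad \alpha_i^{t+1}=\alpha_i^t+rR_i^t, \tag{1}
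$$

where $r>0$ is the reinvestment rate. The joint distribution of the profits is otherwise arbitrary and may depend on the whole history.

Linearity is the stated hypothesis of [1, Thm. 5.3]. We neither use nor reprove the separate results that motivate it [1, Thm. 5.1 and Lem. 5.2]. Nonnegativity is implicit in the original proof, whose walks only move upward, and it cannot be dropped (Section 3.3).

The original proof also considers an equilibrium in which all players shrink by a common factor. To include it, we allow reinvestment to end at a stopping time, after which powers change only by common factors.

**Rich-poor gap.** In [1], $\alpha_{\mathrm{MAX}}$ is the largest initial power of a player who stays in the system. The parameter $f_\delta$ is the least initial ratio between two players who eventually stay in $\mathcal P^t_\delta$. These sets of players are treated as given, and the proof follows one pair from the state $(\alpha_{\mathrm{MAX}},f_\delta\alpha_{\mathrm{MAX}})$. Accordingly, we assume that two fixed players $p_1$ and $p_2$ are present from some time $t_0$ on, and that almost surely

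$$
\alpha_1^{t_0}\ge\alpha_{\mathrm{MAX}},\qquad \alpha_2^{t_0}\le f_\delta\,\alpha_1^{t_0},\qquad p_2\in\mathcal P^t_\delta\ \text{ for all large }t. \tag{2}
$$

When the players start together, Eq. (2) follows from the definitions: let $p_1$ attain $\alpha_{\mathrm{MAX}}$, and let $p_2$ be the poorer member of the pair attaining $f_\delta$. When they start at different times, [1] takes the richer member of that pair to have power $\alpha_{\mathrm{MAX}}$. If it has less, our theorem applies with its actual power in place of $\alpha_{\mathrm{MAX}}$.

*Table 1: Parameters.*

| Notation | Definition |
|---|---|
| $\alpha_i^t$, $R_i^t$ | Power and net profit of $p_i$ at time $t$ |
| $f_\delta$ | Initial poor-to-rich ratio |
| $\kappa=1+\varepsilon$ | Tolerated rich-to-poor ratio |
| $\rho=rR_{\max}/\alpha_{\mathrm{MAX}}$ | Largest one-step gain, relative to the richest player |

## 3 Impossibility of Full Decentralization

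### 3.1 A Closed-Form Upper Bound

We first define the bound. For $0<s<1/\rho$, let

$$
H_s(f,\rho)=
\begin{cases}
\displaystyle\prod_{j=1}^{s}\frac{\kappa\,\big(f+(j-1)\rho\big)}{1-j\rho} & \text{if } s \text{ is an integer},\\[3ex]
\displaystyle\Big(\frac{\kappa f}{\rho}\Big)^{s}\,\frac{\Gamma(1/\rho-s)}{\Gamma(1/\rho)} & \text{if } s<1.
\end{cases}
\tag{3}
$$

Let $H^\varepsilon(f,\rho)$ be the minimum of $H_s(f,\rho)$ over $s=1/(1+\rho)$ and the positive integers $s<1/\rho$. The fractional exponent is needed only when $\rho\ge1$, that is, when one reward can double the richest player's power.

**Theorem 3.1.** *For every system satisfying Eqs. (1) and (2), and every $\varepsilon\ge0$,*

$$
\limsup_{t\to\infty}\Pr\Big[\frac{EP^t_{\max}}{EP^t_\delta}\le1+\varepsilon\Big]
\;\le\;\Pr\big[\alpha_1^t\le\kappa\,\alpha_2^t\text{ for some }t\ge t_0\big]
\;<\;H^\varepsilon\Big(f_\delta,\frac{rR_{\max}}{\alpha_{\mathrm{MAX}}}\Big). \tag{4}
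$$

*Moreover, with the other parameters fixed:*

1. *The bound tends to 0 as $f_\delta\to0$.*
2. *If $(1+\varepsilon)f_\delta<1$, the bound tends to 0 exponentially fast as $\alpha_{\mathrm{MAX}}\to\infty$.*

Thus, the long-run probability of $(m,\varepsilon,\delta)$-decentralization is less than $H^\varepsilon$ for every $m$. Appendix A contains the proof.

The condition in item 2, which is tacit in [1], says that the pair does not start inside the target. It is necessary, because paying every player exactly the expected profit keeps all ratios constant.

The bound can be evaluated by hand. For $\varepsilon=0$, $f_\delta=10^{-4}$, and $\rho=0.1$,

$$
H_5=\frac{0.0001\cdot0.1001\cdot0.2001\cdot0.3001\cdot0.4001}{0.9\cdot0.8\cdot0.7\cdot0.6\cdot0.5}<1.6\times10^{-6}.
$$

For the Bitcoin estimates in [1], $f_{15}=1.44\times10^{-5}$ and $\rho=9.5\times10^{-4}$, we obtain $H_{10}<10^{-16}$ even when a tenfold gap is tolerated ($\varepsilon=9$).

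### 3.2 Intuition and Implication

Measure power so that the largest one-step gain is 1. Suppose that the rich and poor players have powers $X>1$ and $Y$ and gain $\xi$ and $\eta$. Linearity says that the returns $\xi/X$ and $\eta/Y$ have the same mean. The ratio $Y/X$ can nevertheless drift upward, because $1/X$ is convex. This drift is what the designer gains by making the rich player's reward a lottery.

Subtracting a single reward from the denominator removes the drift. Since $0\le\xi\le1$ and $\eta\ge0$,

$$
\frac{Y+\eta}{X+\xi-1}=\frac{Y}{X-1}\Big(1+\frac\eta Y\Big)\Big(1-\frac{\xi}{X+\xi-1}\Big)\le\frac{Y}{X-1}\Big(1+\frac\eta Y-\frac\xi X\Big).
$$

Hence $Y/(X-1)$ is a nonnegative supermartingale, and it reaches $1/\kappa$ with probability at most $\kappa f_\delta/(1-\rho)$. This is $H_1$. The other integer cases come in the same way from

$$
\frac{Y(Y+1)\cdots(Y+s-1)}{(X-1)(X-2)\cdots(X-s)}.
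$$

A richer leader permits a larger $s$, which explains the exponential decay.

### 3.3 Question and Answer

**[Q1] "Can net profits be allowed to be negative?"** Not without a further restriction. Take two players, $\delta=0$, $r=R_{\max}=1$, and $F(S)=1/(2S)$. In a state with powers $x>y$, put $\lambda=F(x+y)$. Pay the poor player $\lambda y$. Pay the rich player $(1+\lambda)y-x$ with probability

$$
q=\frac{1-\lambda x}{x+1-(1+\lambda)y}\in\Big[\frac1{2(x+1)},\,1\Big],
$$

and 1 otherwise. The mean is $\lambda x$, and the first outcome makes the two powers equal. Once they are equal, pay both players their means. Because $x$ grows by at most 1 per step, the lower bounds on $q$ have an infinite sum. The powers therefore become equal almost surely, whatever the initial gap.

**[Q2] "Can the gap be read from the initial state alone, without knowing who stays above the percentile?"** Yes, at the cost of a factor. Suppose that a fixed set of players starts together and that $EP_\delta$ is the $k$-th smallest power. Choose $K\ge k$, and let $f$ be the ratio of the $K$-th smallest initial power to the largest.

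At any time, at least $K-k+1$ of the $K$ initially poorest players belong to $\mathcal P^t_\delta$. If the system is decentralized at that time, each of them has at least $1/\kappa$ times the power of the initially richest player. The second inequality in Eq. (4) does not use the percentile condition in Eq. (2), so it applies to each of the $K$ players. By Markov's inequality, the probability of ever being decentralized is at most $\frac{K}{K-k+1}H^\varepsilon(f,\rho)$.

## 4 Discussion

Theorem 5.3 of [1] asserts the outer inequality of Eq. (4), and the two limits, for a particular series $G^\varepsilon$. To check that nothing is lost by using $H^\varepsilon$, we compare the two. Since $G^\varepsilon$ is stated to depend on $r$ and $R_{\max}$ only through their product, we evaluate it at $r=1$. This amounts to measuring rewards by the power they buy.

**Proposition 4.1.** *Let $r=1$ and $0<(1+\varepsilon)f_\delta<1$. For every $\rho>0$, the series defining $G^\varepsilon(f_\delta,\rho)$ in [1] diverges to $+\infty$.*

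The proof is in Appendix B. The reason is that the $k$-th term of the series is maximized separately for each $k$, and these maxima are of order at least $1/k$.

Consequently, Theorem 3.1 implies the inequality as printed in [1]. The substance of that theorem is the existence of a bound with the two limits, and $H^\varepsilon$ provides one. The reported estimate $G^0(10^{-4},0.1)\approx10^{-5}$ agrees with the first term of the series, $\rho\kappa f_\delta/(1-\kappa f_\delta+\rho\kappa f_\delta)$. By Section 3.1, this number is a valid upper bound at those parameters.

## 5 Related Work

**Urn martingales.** Our tools come from the theory of urns. Rising factorials and ratios of gamma functions give classical martingales for Pólya-type processes, and Móri [2] used products of them for preferential attachment. Supermartingales formed from ratios of powers of two urn counts appear in Beggs [3] and in May and Flournoy [4]. Aletti, May, and Secchi [5, Lem. 4.1] controlled bounded reinforcements by the chord of a convex function, as we do. Our stopping argument is Ville's inequality [6]. What we add is a combination that is a supermartingale from the first step, for all history-dependent and correlated rewards satisfying Eq. (1).

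**Wealth dynamics.** For the classical Pólya urn, Antal, Ben-Naim, and Krapivsky [7] and Wallstrom [8] computed the probability that the trailing color ever catches up. Fanti et al. [9], Roşu and Saleh [10], and Tang [11] studied proof-of-stake shares through urn models, and Bahrani, Garimidi, and Roughgarden [12] treated block producers with unequal rewards. In these urn models, one winner is drawn in proportion to stake. Under Eq. (1), each player may face a different lottery, and shares need not be martingales.

**Linear rewards.** Chen, Papadimitriou, and Roughgarden [13] characterized proportional rewards by symmetry, budget balance, and resistance to Sybil attacks and collusion. This gives independent support for the linear hypothesis.

## 6 Conclusion and Direction

When expected profits are linear in power and realized profits are nonnegative, bounded, and reinvested, a corrected power of the poor-to-rich ratio cannot grow in expectation. This one fact proves the impossibility theorem of Kwon et al. with a closed-form bound. A natural next step is to determine which limits on negative profits, such as bounded operating costs, preserve the conclusion.

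# Appendix

## A Proof of Theorem 3.1

Let $s>0$ be an integer or less than 1. For $y>0$ and $x>s$, define

$$
A(y)=\begin{cases}y(y+1)\cdots(y+s-1)&\text{if } s\text{ is an integer},\\ y^s&\text{if } s<1,\end{cases}
\qquad B(x)=\frac{\Gamma(x-s)}{\Gamma(x)}.
$$

**Lemma A.1.** *Let $X_t$ and $Y_t$ be positive adapted processes with $X_0=x_0>s$ and $Y_0\le y_0$, where $x_0$ and $y_0$ are constants. Suppose that $\xi_t=X_{t+1}-X_t$ and $\eta_t=Y_{t+1}-Y_t$ lie in $[0,1]$, and that $E[\eta_t/Y_t\mid\mathcal F_t]\le E[\xi_t/X_t\mid\mathcal F_t]$. Then*

$$
\Pr[X_t\le\kappa Y_t\text{ for some }t]<\kappa^sA(y_0)B(x_0).
$$

*Proof.* Euler's beta integral, together with $e^v-1>v>1-e^{-v}$ for $v>0$, gives

$$
B(x)=\frac1{\Gamma(s)}\int_0^\infty e^{-xv}\,\frac{(e^v-1)^s}{1-e^{-v}}\,dv>\frac1{\Gamma(s)}\int_0^\infty e^{-xv}v^{s-1}\,dv=x^{-s}.
$$

The first integral also shows that $B$ is convex. Since $A(y)\ge y^s$, the process $M_t=A(Y_t)B(X_t)$ satisfies $M_t>(Y_t/X_t)^s$.

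Next, for $0\le h\le1$,

$$
A(y+h)\le\Big(1+\frac{sh}{y}\Big)A(y),\qquad B(x+h)\le\Big(1-\frac{sh}{x}\Big)B(x).
$$

For $A$ with $s<1$, this is Bernoulli's inequality. In the other cases, the left side is convex in $h$, the right side is affine, and the two agree at $h=0$ and $h=1$. Multiplying the inequalities and dropping the nonpositive cross term, we obtain

$$
M_{t+1}\le M_t\Big(1+s\,\frac{\eta_t}{Y_t}-s\,\frac{\xi_t}{X_t}\Big).
$$

Thus $M_t$ is a positive supermartingale, and $M_0\le A(y_0)B(x_0)$ because $A$ is increasing.

Let $\tau$ be the first time at which $X_t\le\kappa Y_t$. Optional stopping gives $E[M_\tau\mathbf 1_{\tau<\infty}]\le A(y_0)B(x_0)$. Since $M_\tau>\kappa^{-s}$ whenever $\tau<\infty$, the lemma follows. ∎

*Proof of Theorem 3.1.* If $EP^t_{\max}\le\kappa EP^t_\delta$ and $p_2\in\mathcal P^t_\delta$, then

$$
\alpha_1^t\le EP^t_{\max}\le\kappa EP^t_\delta\le\kappa\alpha_2^t.
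$$

By Eq. (2), $\Pr[p_2\notin\mathcal P^t_\delta]\to0$. This proves the first inequality in Eq. (4).

For the second, restart time at $t_0$. Let $X_t$ and $Y_t$ be the powers of $p_1$ and $p_2$ in units of $\rho\,\alpha_1^{t_0}$, so that $X_0=1/\rho$ and $Y_0\le f_\delta/\rho$. If reinvestment ends, freeze both processes, which does not affect their ratio. The unit is at least $rR_{\max}$, so Eq. (1) gives the hypotheses of Lemma A.1 whenever $s<1/\rho$. The resulting bound is

$$
\kappa^sA(f_\delta/\rho)\,B(1/\rho)=H_s(f_\delta,\rho).
$$

Taking the minimum over the finitely many exponents in the definition of $H^\varepsilon$ proves Eq. (4).

For item 1, take $s=1/(1+\rho)$. Then $H_s$ is a constant multiple of $f_\delta^{\,s}$.

For item 2, put $\theta=(1+\kappa f_\delta)/2<1$ and $s=\lfloor(1-\theta)/((\kappa+1)\rho)\rfloor$. This is less than $1/\rho$, and it is positive for large $\alpha_{\mathrm{MAX}}$. For $j\le s$,

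$$
\kappa\big(f_\delta+(j-1)\rho\big)+\theta j\rho\le\kappa f_\delta+(\kappa+1)s\rho\le\kappa f_\delta+1-\theta=\theta.
$$

Hence every factor in Eq. (3) is at most $\theta$, and $H^\varepsilon\le\theta^s$. Since $s$ grows linearly in $\alpha_{\mathrm{MAX}}$, the decay is exponential. ∎

## B Proof of Proposition 4.1

We first rewrite the series at the end of the proof of [1, Thm. 5.3], with $r=1$. Put $l=1/\rho$ and $b=\kappa f_\delta/\rho<l$. For $d>0$, the weights $h_i$ in that series are the laws of independent geometric variables $z_i$ with $\Pr[z_i\ge z]=(1+(l+i)d)^{-z}$ for $z=0,1,\dots$. With $b_k=b(1+d)^{z_0+\dots+z_{k-1}}$, the definition reads

$$
G^\varepsilon=\lim_{\substack{d\to0\\ n\to\infty}}\sum_{k=0}^n g_k(d),\qquad
g_k(d)=E\left[\frac{\mathbf 1_{C_k}}{1+(l+k)\big((l+k)/b_k-1\big)}\right].
$$

Here $C_0$ is the sure event. For $k\ge1$, $C_k$ is the event that $b_1<(1+v_k)b$ and $b_{j+1}<l+j$ for all $0<j<k$. The number $v_k$, which is $\alpha/((1+\varepsilon)\beta^\star)-1$ in the notation of [1], is the positive root $v$ of

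$$
\sum_{i=0}^{k-1}\frac{l+i}{w_i\,(1+(l+i)w_i)}=\frac{(l+k)^2}{1+(l+k)w_k},\qquad w_i=\frac{(1+v)(l+i)}{l}-1. \tag{5}
$$

All the integrands are nonnegative. Indeed, the denominator is positive whenever $b_k\le l+k+1$, and this clearly holds on $C_k$ for $k\ne1$. For $k=1$, Eq. (5) gives $(lv_1)^2=l(2l+1)/(l+1)^2<2$, so $b_1<l+2$ on $C_1$.

Since $w_k\ge k/l$, the right side of Eq. (5) is at most $l(l+1)$. Keeping only the term $i=0$ on the left gives $v_k(1+lv_k)\ge1/(l+1)$. Hence there is a $\gamma>0$ such that $e^\gamma\le l/b$ and $e^\gamma\le1+v_k$ for all $k\ge1$.

Next, realize $z_i$ as $\lfloor W_i/\log(1+(l+i)d)\rfloor$, where the $W_i$ are independent exponential variables of mean 1. As $d\to0$,

$$
b_k\to be^{S_k},\qquad S_k=\sum_{i<k}\frac{W_i}{l+i}.
$$

The series $\sum_i(W_i-1)/(l+i)$ has independent centered terms with summable variances, so it converges almost surely. It follows that $u_k=be^{S_k}/(l+k)$ has a positive limit almost surely. It also follows that we can choose $N$ with $l+N-1>el$ for which the event

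$$
\sum_{i=N}^{j}\frac{W_i-1}{l+i}\le1\quad\text{for all }j\ge N
$$

has positive probability. Let $\Omega$ be its intersection with the independent event $S_N<\gamma$. Then $\Pr[\Omega]>0$.

On $\Omega$, we have $S_1<\gamma$, and $be^{S_{j+1}}<l$ for $j<N$. For $j\ge N$,

$$
be^{S_{j+1}}<l\exp\Big(1+\sum_{i=N}^j\frac1{l+i}\Big)\le\frac{el\,(l+j)}{l+N-1}<l+j.
$$

Therefore, on $\Omega$ and for each $k\ge2$, the event $C_k$ holds for all small $d$, and $u_k<1$. The integrand of $g_k(d)$ then tends to

$$
\frac{u_k}{u_k+(l+k)(1-u_k)}\ge\frac{u_k}{l+k}.
$$

By Fatou's lemma,

$$
\liminf_{\substack{d\to0\\ n\to\infty}}\sum_{k=0}^n g_k(d)\ \ge\ E\Big[\mathbf 1_\Omega\sum_{k\ge2}\frac{u_k}{l+k}\Big]=\infty,
$$

because $u_k$ has a positive limit and $\Pr[\Omega]>0$. ∎
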